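\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Worst-Case Price of Gaussian Noise\\ in Differential Privacy, in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, how much accuracy the Gaussian mechanism can lose when the cost is the expectation of an arbitrary norm on $\R^d$. Let $k\le d$ be the largest integer such that $\ell_\infty^k$ embeds in the normed space with distortion two. For $(\e,\delta)$-differential privacy with $0\le\e\le1$ and $0<\delta\le\frac12$, the worst-case ratio over queries between the cost of the best correlated Gaussian noise and that of the best noise of any kind is $\Theta\big(\sqrt{\log(1+k)\log(2+\e/\delta)}\big)$. More generally, the ratio is of order $\sqrt{\log(1+k)}$ times its one-dimensional value for every symmetric privacy definition that is preserved by post-processing and mixing, admits Gaussian noise, and bounds total variation by some $\tau\le0.9$. For sum queries the same holds against all mechanisms, provided that datasets may have $8d/\tau$ records. In this range, Gaussian noise is therefore optimal within a constant for every query under $(0,\delta)$-, concentrated and Gaussian differential privacy exactly when $k$ is bounded, as it is for the $\ell_1$ and nuclear norms. To show that the ratio is attained, we construct a pure $\e$-differentially private noise that answers the $m$ Hadamard queries on a histogram with expected maximum error $O(\sqrt m/\e)$.
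\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \citep{DMNS06} requires that the distribution of a released statistic change little when one record is added to the dataset or removed from it. The change can be measured in many ways, which lead to $(\e,\delta)$-differential privacy \citep{DKMMN06}, concentrated differential privacy \citep{BS16}, Gaussian differential privacy \citep{DRS22} and other variants. Under these definitions the usual way to release a vector is to add Gaussian noise with a covariance fitted to the query. It is a basic question how much a better mechanism could gain.

For a real-valued query, the optimal $\e$-differentially private noise has a staircase density \citep{GV16}. \citet{GDGK19} studied $(0,\delta)$-differential privacy as a step toward the general $(\e,\delta)$ trade-off. They showed that the best symmetric and monotone noise is uniform, with an atom at the origin when $\delta$ is large. In the high privacy regime this noise improves on the Gaussian noise of \citet{BW18} by a constant factor, in both magnitude and power. Our subject is what becomes of this factor for vector-valued queries and general norms.

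The geometric study of vector-valued queries began with \citet{HT10}. \citet{NTZ13} proved that correlated Gaussian noise is within polylogarithmic factors of optimal for the mean squared error of linear queries on large datasets, and \citet{ENU20} removed the dependence on the dimension. For the $\ell_p$ norms with $p\ge2$, \citet{NT24} and \citet{LUZ24} proved lower bounds that Gaussian noise matches within $O(\sqrt{\min\{p,\log 2d\}\log(1/\delta)})$ for small $\e$ and $\delta$. \citet{WBP26} obtained asymptotically exact optimality among noise-adding mechanisms for Euclidean sensitivity and mean squared error. The bounds for $\ell_p$ come from the covariance matrix of the error. For a general norm the covariance is not enough: a uniformly random vector among $\pm\sqrt d\,e_i$ has the covariance of a standard Gaussian, but its $\ell_1$ norm is smaller by a factor of order $\sqrt d$.

In the other direction, Gaussian noise is known to be suboptimal for the maximum error. \citet{SU16} reduced the factor $\sqrt{\log d}$ that it incurs on $d$ counting queries, and \citet{GKM21} and \citet{DK22} removed that factor. Their mechanisms keep the Gaussian dependence $\sqrt{\log(1/\delta)}$. Laplace noise avoids this second factor for a single query. It remains to decide whether the two savings can be combined, and whether some other norm allows a larger saving.

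\subsection{Our Contributions}

We answer both questions. The \emph{cube dimension} $k$ of a norm on $\R^d$ is the largest integer such that $\ell_\infty^k$ embeds in it with distortion two. The \emph{price of Gaussian noise} is the supremum, over queries, of the expected norm of the best Gaussian noise divided by the optimal expected error. Our main result, Theorem~\ref{thm:main}, is that
\[
 \text{price in the given norm}\ \asymp\ \sqrt{\log(1+k)}\ \times\ \text{price on the real line},
\]
with universal constants. It holds for every symmetric privacy definition that is preserved by post-processing and mixing, admits Gaussian noise, and keeps neighboring output distributions within total variation $\tau\le0.9$. The optimum may be taken over all noise distributions. For sum queries it may also be taken over all mechanisms, including biased and data-dependent ones, provided that datasets may have $8d/\tau$ records. This threshold has the right order in general.

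For $(\e,\delta)$-differential privacy with $\e\le1$ and $0<\delta\le\frac12$, the price is of order $\sqrt{\log(1+k)\log(2+\e/\delta)}$. Thus the two known savings multiply, and no norm allows more. For $(0,\delta)$-differential privacy and norms of bounded cube dimension, we obtain the order of the optimal noise cost for every query and every $\delta\in(0,1)$. It is achieved by Gaussian noise with the atom at the origin found by \citet{GDGK19}.

The proof has two halves. Theorem~\ref{thm:domination} assigns to each integrable $(0,\delta)$-differentially private noise a single Gaussian noise that competes with it in all norms at once. The given noise need not be monotone or have a density. We use the stochastic localization of \citet{Eldan13}, with a covariance selected by a fixed point argument. For log-concave measures, localization has been used to compare norms with their Gaussian averages by \citet{EL14} and recently by \citet{PP26}. Sums of independent martingale embeddings were used by \citet{EMZ20}. Theorem~\ref{thm:pure} supplies the matching example, a pure differentially private noise that avoids the union bound over coordinates. Its multiscale form is inspired by the iterative corrections of \citet{GKM21}. The constants in both halves are large, and we have not optimized them.

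\subsection{Organization}

Section~\ref{sec:formulation} sets up the privacy definitions and the optimization problems. Section~\ref{sec:result} proves the main result. Section~\ref{sec:application} applies it to particular norms, to the whole range of $(0,\delta)$-differential privacy, and to noise power. Section~\ref{sec:comparison} evaluates the price of the Gaussian mechanism under the common privacy definitions.

\section{Problem Formulation}\label{sec:formulation}

Throughout, $c$ and $C$ are positive universal constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $G$ for a standard Gaussian vector. The total variation distance between two distributions, or between the laws of two random vectors, is $\TV$. We often use $\TV(G,G+w)\le|w|/2$. Symmetric matrices are ordered by $\preceq$, and $\one\{S>\lambda\}$ is the spectral projection of $S$ for the eigenvalues above $\lambda$.

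\subsection{Background on Differential Privacy}

Two datasets are \emph{neighbors} if one is obtained from the other by adding a record. A pair of distributions $(P,Q)$ is \emph{$(\e,\delta)$-indistinguishable} if $P(S)\le e^\e Q(S)+\delta$ and $Q(S)\le e^\e P(S)+\delta$ for all measurable $S$. A mechanism is $(\e,\delta)$-differentially private if its output distributions on any two neighbors form such a pair. The case $\delta=0$ is pure $\e$-differential privacy, and the case $\e=0$ says that $\TV(P,Q)\le\delta$.

To treat the other variants at the same time we use the following axioms, which are essentially those of \citet{KL10}.

\begin{definition}[Privacy standard]
A privacy standard is a class $\cC$ of pairs $(P,Q)$ of distributions, each pair on a common standard Borel space, that is closed under
(i) exchanging $P$ and $Q$,
(ii) applying one Markov kernel to both, and
(iii) averaging two pairs on the same space.
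A mechanism is $\cC$-private if its output distributions on any two neighbors form a pair in $\cC$. We set
\[
 \tau=\sup_{(P,Q)\in\cC}\TV(P,Q),\qquad
 \mu=\sup\{s\ge0:(N(0,1),N(s,1))\in\cC\}.
\]
\end{definition}

Each standard with $0<\tau<1$ lies between two extreme ones. The second implication below is immediate, and the first uses the reduction to randomized response of \citet{KOV15}.

\begin{lemma}\label{lem:sandwich}
If $0<\tau<1$, then $(\tau,0)$-differential privacy implies $\cC$-privacy, and $\cC$-privacy implies $(0,\tau)$-differential privacy.
\end{lemma}

\begin{proof}
Take a pair in $\cC$ at total variation $t\ge\tau/2$. Applying an indicator function gives $(\Ber(b+t),\Ber(b))\in\cC$ for some $b$. Exchanging the two distributions and flipping the bit gives $(\Ber(1-b),\Ber(1-b-t))\in\cC$. The average of these pairs is $(\Ber(\frac{1+t}2),\Ber(\frac{1-t}2))$. Let $e^\e=\frac{1+t}{1-t}$, so that $\e\ge2t\ge\tau$. Any $(\e,0)$-indistinguishable pair $(P,Q)$ is the image of this Bernoulli pair under the kernel
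\[
 1\mapsto\frac{e^\e P-Q}{e^\e-1},\qquad 0\mapsto\frac{e^\e Q-P}{e^\e-1}.\qedhere
\]
\end{proof}

\subsection{Privacy Constraint on the Noise Distribution}

A noise-adding mechanism answers a query $q$ with values in $\R^d$ by $q(D)+X$, where the law of $X$ does not depend on the dataset $D$. Its privacy depends on $q$ only through the \emph{sensitivity set} $K$ of changes in $q$ caused by adding a record. We assume throughout that $K$ is compact and contains a nonzero vector. The noise $X$ is \emph{$\cC$-private for $K$} if the laws of $X$ and $X+v$ form a pair in $\cC$ for each $v\in K$. For $(0,\delta)$-differential privacy this reads
\begin{equation}\label{eq:tv}
 \TV(X,X+v)\le\delta\qquad\text{for all }v\in K.
\end{equation}
Every $K$ is the sensitivity set of a \emph{sum query}: a dataset $D$ is a finite multiset of points of $K$, and $q(D)$ is its sum. A workload of linear queries on a histogram is the case where $K$ is the set of columns of a matrix.

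\subsection{Utility Model}

The cost of an error $X$ is $\E\|X\|$, where $\|\cdot\|$ is an arbitrary norm on $\R^d$.

\begin{definition}[Cube dimension]
The cube dimension of $\|\cdot\|$ is the largest $k$ for which there is a linear map $\iota:\R^k\to\R^d$ with $\|a\|_\infty\le\|\iota a\|\le2\|a\|_\infty$ for all $a\in\R^k$.
\end{definition}

Always $1\le k\le d$. The cube dimension is invariant under linear changes of coordinates and does not increase on passing to a subspace.

\subsection{Optimization Problem}

Fix a standard $\cC$ with $\tau<1$. We compare three optimal costs:
\begin{itemize}
\item $V_{\mathrm G}(K)$ is the infimum of $\E\|X\|$ over centered Gaussian noises, of any covariance, that are $\cC$-private for $K$.
\item $V(K)$ is the same infimum over all noises that are $\cC$-private for $K$.
\item $V_n(K)$ is the infimum of $\sup_D\E\|\cM(D)-q(D)\|$ over all $\cC$-private mechanisms $\cM$ for the sum query on datasets of at most $n$ records.
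\end{itemize}
Clearly $V_n(K)\le V(K)\le V_{\mathrm G}(K)$. Define
\begin{align*}
 \Gamma(K)&=\inf\{\E\|TG\|:\ T\in\R^{d\times d},\ K\subseteq TB_2\}\\
 &=\inf\{\E\|A^{-1/2}G\|:\ A\succ0,\ v^\top Av\le1\text{ for all }v\in K\}.
\end{align*}
The two expressions agree because one may take $A=(TT^\top+tI)^{-1}$ and let $t\downarrow0$.

If $v$ is in the range of $T$, then the pair $(TG,TG+v)$ and the pair $(N(0,1),N(s,1))$ with $s=\min\{|u|:Tu=v\}$ are images of each other under Markov kernels. Otherwise $\TV(TG,TG+v)=1$. By (ii), the admissible values of $s$ form an interval starting at zero. Hence, whenever $\mu>0$,
\begin{equation}\label{eq:VG}
 V_{\mathrm G}(K)=\Gamma(K)/\mu .
\end{equation}
Our task is to evaluate $\sup_K V_{\mathrm G}(K)/V(K)$ and $\sup_K V_{\mathrm G}(K)/V_n(K)$.

\section{Main Result}\label{sec:result}

The main result is Theorem~\ref{thm:main}, at the end of this section. We first prove a lower bound for the norm of a martingale. We transfer it to private noise and then to arbitrary mechanisms, and finally construct the matching example. The inequalities of Khintchine and Sudakov, symmetrization, and the contraction principle are used in their standard forms; see \citet{LT91}.

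\subsection{Martingales in a Norm of Given Cube Dimension}

The cube dimension enters through the following quantitative form of a theorem of \citet{MP76}. The proof combines the selection argument of \citet{AM83} and \citet{Tal95} with the blocking argument of \citet{James64}. Let $\xi_1,\xi_2,\dots$ be independent uniform signs.

\begin{lemma}\label{lem:growth}
Let $N=256(k+1)^{64}$. For all $y_1,\dots,y_N\in\R^d$,
\[
 \E\Big\|\sum_{i=1}^N\xi_iy_i\Big\|\ge\frac{32}N\sum_{i=1}^N\|y_i\|.
\]
Consequently, the sum of $N^m$ independent copies of a symmetric integrable random vector $Y$ has expected norm at least $32^m\,\E\|Y\|$.
\end{lemma}

\begin{proof}
Let $N_0=N/64=4(k+1)^{64}$. We claim that any $N_0$ vectors $x_i$ of norm at least one satisfy $\E\|\sum\xi_ix_i\|>64$. Suppose not. The \emph{width} of a family $(x_i)_{i\in S}$ is the largest norm of a signed sum, that is,
\[
 w(S)=\sup_{f}\sum_{i\in S}|f(x_i)|,
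\]
where $f$ ranges over the dual unit ball. Khintchine's inequality gives $\sum_i f(x_i)^2\le2\cdot64^2$, so the whole family has width at most $64\sqrt{2N_0}$. Put each index in $S$ independently with probability $N_0^{-1/2}$. Symmetrization and contraction give
\[
 \E\,w(S)\le64\sqrt2+2\,\E\sup_f\sum_{i\in S}\xi_i|f(x_i)|\le64\sqrt2+128<220.
\]
By the inequalities of Markov and Chebyshev, some $S$ has $w(S)\le440$ and $|S|\ge\sqrt{N_0}/2=(k+1)^{32}$.

From $r^2$ vectors of norm at least one and width at most $w$, we can produce $r$ vectors of norm at least one and width at most $\sqrt w$. Split the vectors into $r$ blocks of size $r$. If some block has width at most $\sqrt w$, take it. Otherwise take from each block a signed sum of norm above $\sqrt w$, and divide it by $\sqrt w$. Five such steps give $k+1$ vectors $z_i$ of norm at least one and width at most $440^{1/32}<4/3$. If $|a_j|=\|a\|_\infty$, then
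\[
 \tfrac43\|a\|_\infty\ge\Big\|\sum_ia_iz_i\Big\|\ge2\|a_jz_j\|-\Big\|a_jz_j-\sum_{i\ne j}a_iz_i\Big\|\ge\tfrac23\|a\|_\infty .
\]
This contradicts the definition of $k$ and proves the claim.

Now let $\rho=\E\|\sum_{i\le N}\xi_iy_i\|$. By Jensen's inequality, dropping terms does not increase this expectation. So every $\|y_i\|$ is at most $\rho$, and by the claim the $N_0$-th largest is at most $\rho/64$. The average is therefore at most $(N_0/N)\rho+\rho/64=\rho/32$. The last assertion follows by induction on $m$.
\end{proof}

The matrix Chernoff bound would introduce the ambient dimension. We avoid it by bounding the expectation of a spectral projection.

\begin{lemma}\label{lem:tail}
Let $Q_1,\dots,Q_r$ be independent random symmetric matrices with $0\preceq Q_i\preceq I$ and $\E Q_i\preceq\beta I$, and let $S=\sum_iQ_i$. For all $\theta,\lambda\ge0$,
\[
 \E\,\one\{S>\lambda\}\preceq\exp\big(4r\theta e^\theta\sqrt\beta-2\theta\lambda\big)\,I.
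\]
\end{lemma}

\begin{proof}
Realize $Q_i$ as a function of the $i$-th coordinate of a product probability space $\Omega$, and let it act by multiplication on $L^2(\Omega;\R^d)$. Let $E_i$ be the orthogonal projection that averages over the $i$-th coordinate. Let $\cH_s$ be the span of the functions that depend on at most $s$ coordinates. This is the spectral subspace of $\sum_i(1-E_i)$ for the eigenvalues at most $s$.

Write $S=D+R$, where $D=\sum_i(1-E_i)Q_i(1-E_i)$. The operator $D$ commutes with every $E_j$, and $0\preceq D\preceq\sum_i(1-E_i)$. Hence $D$ preserves $\cH_s$ and has norm at most $s$ on it. The remainder
\[
 R=\sum_i\big(Q_iE_i+E_iQ_i(1-E_i)\big)
\]
maps $\cH_s$ into $\cH_{s+1}$, because $S$ does. Since $\E Q_i^2\preceq\beta I$, the operators $Q_iE_i$ and their adjoints have norm at most $\sqrt\beta$. So $R$ has norm at most $b=2r\sqrt\beta$.

Let $u\in\R^d$ be a unit vector, viewed as an element of $\cH_0$. A product of $s$ factors $R$ and $l-s$ factors $D$, in any order, maps $u$ to a function of norm at most $b^ss^{l-s}$, with $0^0=1$. Therefore
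\[
 \big(u^\top\E[e^{2\theta S}]u\big)^{1/2}=\|e^{\theta S}u\|_{L^2}
 \le\sum_{l\ge0}\frac{\theta^l}{l!}\sum_{s=0}^l\binom lsb^ss^{l-s}
 =\sum_{s\ge0}\frac{(\theta b)^s}{s!}e^{\theta s}=\exp(\theta be^\theta).
\]
To finish, use $\one\{S>\lambda\}\preceq e^{-2\theta\lambda}e^{2\theta S}$.
\end{proof}

An \emph{It\^o integral} will mean a random vector $M=\int_0^1H_t\,dW_t$ in $\R^d$, where $W$ is a Brownian motion of any finite dimension on any filtered probability space, and $H$ is bounded and progressively measurable. Its \emph{rate} is $R_t=H_tH_t^\top$. Put $\ell=\E\|G\|$. We recall a standard comparison:
\begin{equation}\label{eq:ito}
 R_t\preceq I\text{ for all }t\ \Longrightarrow\ \E\|M\|\le\ell,
 \qquad
 R_t\succeq I\text{ for all }t\ \Longrightarrow\ \E\|M\|\ge\ell .
\end{equation}
Indeed, $u(t,x)=\E\|x+\sqrt{1-t}\,G\|$ is convex in $x$. For the partial integrals $M_t$ and $t<1$, It\^o's formula gives $\frac d{dt}\E u(t,M_t)=\frac12\E\tr\big(\nabla^2u(t,M_t)(R_t-I)\big)$, and \eqref{eq:ito} follows on letting $t\uparrow1$.

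Let $\varphi(\beta)$ be the supremum of $\E\|M\|$ over the It\^o integrals with $R_t\preceq I$ and $\E R_t\preceq\beta I$ for all $t$.

\begin{lemma}\label{lem:rare}
With $N$ as in Lemma~\ref{lem:growth}, $\varphi(N^{-4})\le\ell/2$.
\end{lemma}

\begin{proof}
Let $\psi(m)=\varphi(N^{-4m})$ and $\Psi=\sup_{m\ge1}2^m\psi(m)$. An integral admissible for $\varphi(\beta)$ has $\E|M|^2\le d\beta$, so $\Psi$ is finite.

Fix $m\ge1$, and put $r=N^m$ and $\beta=r^{-4}$. Let $M$ be admissible for $\varphi(\beta)$. Multiplying by an independent sign, we may assume that $M$ is symmetric. Let $L$ be the sum of $r$ independent copies of $M$. It is an It\^o integral whose rate $S_t$ is the sum of the $r$ independent rates. Apply Lemma~\ref{lem:tail} with $e^\theta=\beta^{-1/8}$. Since $\theta\le e^{\theta-1}$, we have $4r\theta e^\theta\sqrt\beta\le4/e$. Thus for every integer $j\ge1$,
\[
 \E\,\one\{S_t>8j\}\preceq5\beta^{2j}I\preceq\beta^jI.
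\]
Let $\Pi_{0,t}=\one\{S_t\le8\}$ and $\Pi_{j,t}=\one\{8j<S_t\le8(j+1)\}$ for $j\ge1$. Then $L$ is the finite sum of the integrals $L^{(j)}=\int_0^1\Pi_{j,t}\,dL_t$, and the rate of $L^{(j)}$ is at most $8(j+1)\Pi_{j,t}$. So $\E\|L^{(0)}\|\le\sqrt8\,\ell$ by \eqref{eq:ito}, and for $j\ge1$ the integral $L^{(j)}/\sqrt{8(j+1)}$ is admissible for $\varphi(\beta^j)=\psi(jm)$. By Lemma~\ref{lem:growth},
\[
 32^m\,\E\|M\|\le\E\|L\|\le3\ell+\sum_{j\ge1}4j\,\psi(jm)\le3\ell+4\Psi\sum_{j\ge1}j2^{-j}=3\ell+8\Psi.
\]
Taking suprema over $M$ and $m$ gives $\Psi\le(3\ell+8\Psi)/16$. Hence $\psi(1)\le\Psi\le3\ell/8$.
\end{proof}

\begin{lemma}\label{lem:martingale}
Let $\eta>0$, and let $M$ be an It\^o integral whose rate satisfies $\E\,\one\{R_t<\eta^2\}\preceq I/500$ for all $t$. Then
\[
 \eta\,\E\|G\|\le C\sqrt{\log(1+k)}\ \E\|M\|.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil8\log N\rceil$, and take independent copies $M^1,\dots,M^r$ with rates $R^i_t$. Put $S_t=\sum_i\one\{R_t^i<\eta^2\}$ and $\Pi_t=\one\{S_t>r/2\}$. As $4e/\sqrt{500}<\frac12$, Lemma~\ref{lem:tail} with $\theta=1$ gives $\E\Pi_t\preceq e^{-r/2}I\preceq N^{-4}I$. Let $M'=\int_0^1\Pi_t\,dW'_t$ for a further independent Brownian motion $W'$. By Lemma~\ref{lem:rare}, $\E\|M'\|\le\ell/2$. The integral $\sum_iM^i+\eta\sqrt{r/2}\,M'$ has rate
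\[
 \sum_iR^i_t+\frac{\eta^2r}2\Pi_t\succeq\eta^2\Big(rI-S_t+\frac r2\Pi_t\Big)\succeq\frac{\eta^2r}2I.
\]
By \eqref{eq:ito}, $\eta\sqrt{r/2}\,\ell\le r\,\E\|M\|+\eta\sqrt{r/2}\,\ell/2$. Thus $\eta\ell\le2\sqrt{2r}\,\E\|M\|$, and $r\le C\log(1+k)$.
\end{proof}

\subsection{A Lower Bound for Every Noise Distribution}

We will extract a martingale from a private noise $X$ by observing it through a Gaussian channel. The constraint \eqref{eq:tv} concerns only the shifts in $K$, whereas Lemma~\ref{lem:martingale} needs control in every direction. The next lemma chooses a channel for which the former implies the latter. From now on,
\[
 \delta_0=\frac1{24000},\qquad\eta=\delta_0^2 .
\]

\begin{lemma}\label{lem:fixed}
Suppose that $K$ spans $\R^d$, and that $X$ is bounded and satisfies \eqref{eq:tv} with $\delta=\delta_0$. For $A\succ0$ and $G$ independent of $X$, let $\Lambda_A=\Cov(A^{1/2}X\mid A^{1/2}X+G)$. There is $A\succ0$ such that
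\[
 v^\top Av\le\eta\ \text{ for all }v\in K,\qquad\E(\Lambda_A+\eta I)^{-1}\preceq\frac{24}{\delta_0}I.
\]
\end{lemma}

\begin{proof}
Let $a=\eta/(2\max_{v\in K}|v|^2)$, and let $\mathcal A$ be the set of symmetric $A\succeq aI$ with $v^\top Av\le\eta$ on $K$. This set is nonempty and convex, and it is compact because $K$ spans $\R^d$. Define
\[
 \Phi(A)=A^{1/2}\,\E(\Lambda_A+\eta I)^{-1}A^{1/2}.
\]
Given $A^{1/2}X+G=y$, the law of $X$ is reweighted by $\exp(-|y-A^{1/2}x|^2/2)$. As $X$ is bounded, $\Phi$ is continuous by dominated convergence. We claim that
\begin{equation}\label{eq:selfmap}
 v^\top\Phi(A)v\le12\delta_0\qquad\text{for all }A\in\mathcal A,\ v\in K.
\end{equation}

Put $Z=A^{1/2}X$, $Y=Z+G$ and $w=A^{1/2}v$, so that $|w|\le\delta_0$. Let $t(y)$ be the total variation distance between the conditional laws of $Z$ and $Z+w$ given $Y=y$. Then
\begin{align*}
 \E\,t(Y)&=\TV\big((Z,Y),(Z+w,Y)\big)\\
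 &\le\TV\big((Z,Z+G),(Z+w,Z+w+G)\big)+\TV(G+w,G)\le\tfrac32\delta_0 .
\end{align*}
So it suffices to prove, for each $y$ and with $t=t(y)$, that
\begin{equation}\label{eq:pointwise}
 w^\top(\Lambda_A+\eta I)^{-1}w\le8t.
\end{equation}
The left side is at most $|w|^2/\eta\le1$, so assume $t<1/8$. Fix $u\in\R^d$ with $s=|\langle u,w\rangle|>0$, and let $\zeta=\langle u,Z\rangle$ under the conditional law. Its variance is $\sigma^2=u^\top\Lambda_Au$, and $\TV(\zeta,\zeta+s)\le t$. Testing on half-lines, as \citet{GDGK19} do, shows that every interval $[x,x+s)$ has probability at most $t$. By Chebyshev's inequality, some closed interval of length $4\sigma$ has probability at least $3/4$. Hence $3/4\le t(4\sigma/s+1)$, which gives $s\le8t\sigma$. As $u$ was arbitrary, $ww^\top\preceq64t^2\Lambda_A$. The left side of \eqref{eq:pointwise} is then at most $64t^2\le8t$. This proves \eqref{eq:selfmap}.

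By \eqref{eq:selfmap}, the continuous map $A\mapsto aI+(\delta_0/24)\Phi(A)$ sends $\mathcal A$ into itself. Brouwer's theorem gives a fixed point $A$, and it satisfies $\Phi(A)\preceq(24/\delta_0)A$. Multiplying on both sides by $A^{-1/2}$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:domination}
Let $0<\delta<1$, and let $X$ be an integrable noise satisfying \eqref{eq:tv}. There is a matrix $T$ with $K\subseteq TB_2$ such that, for every norm on $\R^d$,
\[
 \E\|X\|\ge c\,\frac{1-\delta}{\delta}\cdot\frac{\E\|TG\|}{\sqrt{\log(1+k)}},
\]
where $k$ is the cube dimension of the norm.
\end{theorem}

\begin{proof}
We first make three reductions, none of which depends on the norm.

\emph{Reduction to a spanning set.} Let $F$ be the span of $K$, and let $\pi$ be the orthogonal projection onto $F^\perp$. Replace $X$ by $h(X)$, where $h(x)=x-\E[X\mid\pi X=\pi x]$. The new noise lies in $F$ almost surely, and its cost is at most twice as large. It satisfies \eqref{eq:tv} because $h(x+v)=h(x)+v$ for $v\in F$. We may thus work in $F$ and assume $F=\R^d$.

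\emph{Reduction to $\delta=\delta_0/4$.} If $\delta\le\delta_0/4$, let $m=\lfloor\delta_0/(4\delta)\rfloor$. The triangle inequality gives $\TV(X,X+mv)\le m\delta$, so we may replace $X$ by $X/m$.

If $\delta>\delta_0/4$, we replace $X$ by the sum of $r=\lceil16/(\delta_0^2(1-\delta))\rceil$ independent copies, and use a classical smoothing estimate \citep[see][]{MR07}. Fix $v\in K$, and let $\nu$ be the minimum of the laws of $X$ and $X-v$. Its mass is $p\ge1-\delta$. The law of $X$ dominates both $\nu$ and the translate of $\nu$ by $v$, and hence their average. So with probability $p$ a copy of $X$ may be generated as a sample from $\nu/p$ plus $v$ times an independent fair bit. Let $J$ be the number of copies generated in this way, and condition on everything except their bits. The sum is then a fixed vector plus $v$ times a $\mathrm{Binomial}(J,\frac12)$ variable. Its distance from its translate by $v$ is at most the largest binomial probability, which is at most $(J+1)^{-1/2}$. Finally,
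\[
 \E(J+1)^{-1/2}\le\big(\E(J+1)^{-1}\big)^{1/2}\le(rp)^{-1/2}\le\delta_0/4.
\]
In both cases the cost is multiplied by at most $C\delta/(1-\delta)$.

\emph{Reduction to bounded noise.} Condition $X$ on a Euclidean ball of probability at least $1-\delta_0/4$. The cost at most doubles, and \eqref{eq:tv} holds with $\delta=\delta_0$.

It now suffices to find $T$ with $\E\|TG\|\le C\sqrt{\log(1+k)}\,\E\|X\|$ under the hypotheses of Lemma~\ref{lem:fixed}. Take $A$ from that lemma, and let $T=A^{-1/2}$ and $Z=A^{1/2}X$. Then $K\subseteq TB_2$. Let $(\mathcal F_t)$ be the filtration of $Y_t=tZ+B_t$, where $B$ is an independent Brownian motion, and put
\[
 m_t=\E[Z\mid\mathcal F_t],\qquad\Lambda_t=\Cov(Z\mid\mathcal F_t).
\]
We use the standard filtering description of stochastic localization \citep{Eldan13,EM22}: the conditional law of $Z$ given $\mathcal F_t$ depends only on $Y_t$, the process $W_t=Y_t-\int_0^tm_s\,ds$ is an $(\mathcal F_t)$-Brownian motion, and $dm_t=\Lambda_t\,dW_t$. Thus $M=m_1-\E Z$ is an It\^o integral with rate $\Lambda_t^2$, and $\Lambda_1$ is distributed as $\Lambda_A$.

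For $t\le1$, the law of total variance gives $\Lambda_t\succeq\E[\Lambda_1\mid\mathcal F_t]$. Matrix inversion is operator decreasing and operator convex. Hence
\[
 \E\,\one\{\Lambda_t^2<\eta^2\}\preceq2\eta\,\E(\Lambda_t+\eta I)^{-1}\preceq2\eta\,\E(\Lambda_1+\eta I)^{-1}\preceq48\delta_0I=I/500.
\]
Apply Lemma~\ref{lem:martingale} to the norm $x\mapsto\|Tx\|$, whose cube dimension is also $k$. By Jensen's inequality $\E\|TM\|\le2\,\E\|X\|$, and so $\eta\,\E\|TG\|\le C\sqrt{\log(1+k)}\,\E\|X\|$. Since $\eta$ is a universal constant, the theorem follows.
\end{proof}

\subsection{A Lower Bound for Every Mechanism}

To pass to arbitrary mechanisms without requiring very large datasets, we show that $O(d)$ points of $K$ account for $\Gamma(K)$. We use the following case of the theorem of \citet{BSS12}: for finitely many vectors $u_i\in\R^m$, there are weights $s_i\ge0$, at most $4m$ of them nonzero, with $\sum u_iu_i^\top\preceq\sum s_iu_iu_i^\top\preceq9\sum u_iu_i^\top$.

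\begin{lemma}\label{lem:coreset}
There is $K'\subseteq K$ with at most $8d$ elements and $\Gamma(K')\ge\Gamma(K)/4$.
\end{lemma}

\begin{proof}
The function $g(A)=\E\|A^{-1/2}G\|$ is convex on the positive definite matrices \citep{DNTT18}. To see this, note that $T\mapsto\E\|TG\|$ is a norm on matrices, invariant under right multiplication by orthogonal matrices. It therefore equals the supremum of the nuclear norm of $YT$ over the invertible $Y$ in its dual unit ball. For $T=A^{-1/2}$ this nuclear norm is $\tr\big[(Y^{-\top}AY^{-1})^{-1/2}\big]$, which is convex in $A$.

Thus $\mathcal U=\{A\succ0:g(A)<\Gamma(K)\}$ is convex. Each $A\in\mathcal U$ has $\max_{v\in K}v^\top Av>1$. By the minimax theorem on the compact convex set $\conv\{vv^\top:v\in K\}$, there is a finite convex combination $\sum_ip_iv_iv_i^\top$, with $v_i\in K$, such that $\sum_ip_iv_i^\top Av_i\ge1$ for all $A\in\mathcal U$.

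Apply the quoted theorem to $u_i=\sqrt{p_i}\,(v_i,1)\in\R^{d+1}$, and let $K'=\{v_i:s_i>0\}$. Then $|K'|\le4(d+1)\le8d$ and $\sum_is_ip_i\le9$. For $A\in\mathcal U$,
\[
 1\le\sum_is_ip_i\,v_i^\top Av_i\le9\max_{v\in K'}v^\top Av.
\]
So if $v^\top Av\le1$ on $K'$, then $A/16\notin\mathcal U$, which means that $4g(A)\ge\Gamma(K)$.
\end{proof}

\begin{theorem}\label{thm:mechanisms}
Let $0<\delta<1$ and $n\ge8d/\delta$. Every $(0,\delta)$-differentially private mechanism $\cM$ for the sum query on datasets of at most $n$ points of $K$ satisfies
\[
 \sup_D\E\|\cM(D)-q(D)\|\ge c\,\frac{1-\delta}\delta\cdot\frac{\Gamma(K)}{\sqrt{\log(1+k)}}.
\]
\end{theorem}

\begin{proof}
We turn $\cM$ into a noise by running it on a random dataset, following \citet{BDKT12}. Let $K'=\{v_1,\dots,v_m\}$ be given by Lemma~\ref{lem:coreset}, and let $L=\lceil1/\delta\rceil\ge2$. For $h\in\{0,\dots,L-1\}^m$, let $D_h$ contain $h_i$ copies of $v_i$. It has at most $m/\delta\le n$ records. Let $X=\cM(D_h)-q(D_h)$ with $h$ uniform. We may assume that the error of $\cM$ is finite, so $X$ is integrable.

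If $h_i\ge1$, the law of $X+v_i$ given $h$ is that of $\cM(D_h)-q(D_{h-e_i})$. It is within total variation $\delta$ of the law of $X$ given $h-e_i$. This matches a fraction $1-1/L$ of the two mixtures. Hence
\[
 \TV(X,X+v_i)\le\delta':=1-(1-\delta)(1-1/L),
\]
where $\delta'\le2\delta$ and $1-\delta'\ge(1-\delta)/2$. Now apply Theorem~\ref{thm:domination} to $X$ and $K'$.
\end{proof}

For $\delta\le0.9$, the order of the threshold on $n$ cannot be reduced in general. Take the $\ell_1$ norm, whose cube dimension is bounded (Section~\ref{sec:application}), and $K=\{e_1,\dots,e_d\}$. The bound is then of order $d/\delta$, while the mechanism that always answers zero has error at most $n$.

\subsection{A Pure Differentially Private Noise Attaining the Bound}

Let $m$ be a power of two, and let $v_1,\dots,v_m$ be the columns of an $m\times m$ Hadamard matrix divided by $\sqrt m$. They form an orthonormal basis with entries $\pm m^{-1/2}$. Put $K_m=\{v_1,\dots,v_m\}$ and
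\[
 |x|_H=\sum_{j=1}^m|\langle x,v_j\rangle|.
\]
The unit ball of this norm is $B_H=\conv\{\pm v_j\}$, and $\|x\|_\infty\le|x|_H/\sqrt m$. Write $B_\infty=[-1,1]^m$. Laplace noise in the basis $(v_j)$ has density proportional to $e^{-|x|_H}$. Its coordinates are nearly Gaussian, and we will suppress the large ones by further penalties. These penalties are effective because of a covering estimate in which the exponent exceeds one.

\begin{lemma}\label{lem:cover}
For $m^{-1/2}\le u\le1$, the set $umB_H$ can be covered by $\exp(Cmu^{5/4})$ translates of $B_\infty$.
\end{lemma}

\begin{proof}
We use Maurey's empirical method, followed by rounding. Let $r=\lceil mu^{4/3}\rceil\le2mu^{4/3}$. A point $x\in umB_H$ is the mean of a distribution on the points $\pm umv_j$, whose coordinates have absolute value $u\sqrt m$. The average $y$ of $r$ independent samples satisfies
\[
 \E\|x-y\|_4^4\le Cm\,\frac{u^4m^2}{r^2}\le Cr.
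\]
Fix a realization with $\|x-y\|_4^4\le Cr$, and round the coordinates of $x-y$ toward zero to obtain $w\in\Z^m$. Then $\|x-y-w\|_\infty\le1$ and $\|w\|_1\le\|x-y\|_4^4\le Cr$. Also $y=(um/r)\sum_jz_jv_j$ for some $z\in\Z^m$ with $\|z\|_1\le r$. The number of points of $\Z^m$ with $\ell_1$ norm at most an integer $s$ is at most $\binom{2m+s}s$. So the logarithm of the number of possible centers $y+w$ is at most
\[
 Cr\log(2+m/r)\le Cmu^{4/3}\log(2/u)\le Cmu^{5/4}.\qedhere
\]
\end{proof}

For $j\ge0$, let $r_j=1-2^{-j}$ and $D_j(x)=\min_{y\in r_jB_\infty}|x-y|_H$. In particular $D_0(x)=|x|_H$.

\begin{theorem}\label{thm:pure}
There is a universal constant $a>0$ with the following property. Let $m$ be a power of two, and let $X$ have density proportional to $e^{-U}$ on $\R^m$, where
\[
 U(x)=a\,|x|_H+\sum_{j\ge1}2^{-j}D_j(x).
\]
For every $\e>0$, the noise $(a+1)X/\e$ is $(\e,0)$-differentially private for $K_m$. Moreover,
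\[
 \E\|X\|_\infty^2\le C,\qquad\text{whereas}\qquad\Gamma(K_m)\ge c\sqrt{\log(1+m)}\ \text{ in the }\ell_\infty\text{ norm}.
\]
\end{theorem}

\begin{proof}
Each $D_j$ is even, convex, nonnegative, zero at the origin, and $1$-Lipschitz for $|\cdot|_H$. So $U$ is $(a+1)$-Lipschitz for $|\cdot|_H$. Since $|v_j|_H=1$, this gives the privacy claim.

Let $\sigma_0\in(0,\frac12]$ be a universal constant, to be fixed below, and put $a=2/\sigma_0$ and $\sigma_j=2^{-10j}\sigma_0$. Let $J\ge0$ be the least integer with $\sigma_J\le m^{-1/2}$, and define
\[
 S_j=\{x:D_j(x)\le\sigma_jm\}=r_jB_\infty+\sigma_jmB_H.
\]
On $S_J$ we have $\|x\|_\infty\le2$. We show that $X$ lies in $S_0,S_1,\dots,S_J$ with high probability.

The function $U-aD_0$ is nondecreasing along rays from the origin. Substituting $x=2y$ therefore gives
\[
 \int e^{aD_0(x)/2-U(x)}dx\le2^m\int e^{-U(y)}dy,
\]
that is, $\E e^{aD_0(X)/2}\le2^m$. It follows that
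\begin{equation}\label{eq:level0}
 \Pr[X\notin S_0]\le(2/e)^m,\qquad\E\|X\|_\infty^4\le m^{-2}\,\E D_0(X)^4\le Cm^2.
\end{equation}

Let $1\le j\le J$. The number $u=2^j\sigma_{j-1}=2^{10-9j}\sigma_0$ lies in $[m^{-1/2},1]$. By Lemma~\ref{lem:cover}, the set $\sigma_{j-1}mB_H$ is covered by $N_j$ translates of $2^{-j}B_\infty$, where
\[
 \log N_j\le C\sigma_0^{5/4}2^{-45j/4}m\le\tfrac12\sigma_02^{-11j}m.
\]
The constant $C$ here does not depend on $\sigma_0$, and we fix $\sigma_0$ small enough for the last inequality to hold. Since $r_{j-1}+2^{-j}=r_j$, the set $S_{j-1}$ is covered by $N_j$ translates of $r_jB_\infty$.

The function $U_j=U-2^{-j}D_j$ is even and convex, and it equals $U$ on $r_jB_\infty$. By the inequality of \citet{And55}, the integral of $e^{-U_j}$ over a translate of $r_jB_\infty$ is at most its integral over $r_jB_\infty$ itself. Hence
\[
 \int_{S_{j-1}\setminus S_j}e^{-U}\le e^{-2^{-j}\sigma_jm}\int_{S_{j-1}}e^{-U_j}\le N_j\,e^{-\sigma_02^{-11j}m}\int_{r_jB_\infty}e^{-U}.
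\]
As $j\le J$, we have $2^{10(j-1)}\le\sqrt m$, and so
\[
 \Pr[X\in S_{j-1}\setminus S_j]\le\exp\big(-\tfrac12\sigma_02^{-11j}m\big)\le\exp(-cm^{9/20}).
\]
Also $J\le C\log(2m)$. Together with \eqref{eq:level0}, this gives $\Pr[X\notin S_J]\le Cm^{-2}$. By the Cauchy--Schwarz inequality,
\[
 \E\|X\|_\infty^2\le4+\big(\E\|X\|_\infty^4\,\Pr[X\notin S_J]\big)^{1/2}\le C.
\]

It remains to bound $\Gamma(K_m)$. If $A\succ0$ and $v_j^\top Av_j\le1$ for all $j$, then $\tr A\le m$. So at least $m/2$ indices $i$ have $A_{ii}\le2$. For such an $i$ and any $\theta\in\R^m$ with $\theta_i=1$, the Cauchy--Schwarz inequality gives $\theta^\top A^{-1}\theta\ge1/A_{ii}\ge\frac12$. Thus $Z=A^{-1/2}G$ has $\Var Z_i\ge\frac12$ and $\Var(Z_i-Z_l)\ge\frac12$ for $l\ne i$. Sudakov's inequality, applied to these $Z_i$ together with the zero variable, yields $\E\|Z\|_\infty\ge c\sqrt{\log(1+m)}$.
\end{proof}

After rescaling by $\sqrt m$, the theorem says that the $m$ Hadamard queries on a histogram with $m$ cells can be answered under pure $\e$-differential privacy with expected maximum error $O(\sqrt m/\e)$. The absence of a logarithm parallels the discrepancy theorem of \citet{Spencer85}.

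\subsection{The Price of Gaussian Noise}

\begin{theorem}\label{thm:main}
Let $\|\cdot\|$ be a norm on $\R^d$ with cube dimension $k$. Let $\cC$ be a privacy standard with $\mu>0$ and $\tau\le0.9$, and let $n\ge8d/\tau$. Then
\[
 \sup_K\frac{V_{\mathrm G}(K)}{V(K)}\ \asymp\ \sup_K\frac{V_{\mathrm G}(K)}{V_n(K)}\ \asymp\ \frac\tau\mu\sqrt{\log(1+k)}.
\]
The order of both suprema is attained by one set $K$, of at most $k$ points, that does not depend on $\cC$.
\end{theorem}

\begin{proof}
Note that $\mu>0$ implies $\tau>0$. By Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:mechanisms} with $\delta=\tau$, every $K$ satisfies
\[
 V(K)\ge V_n(K)\ge\frac{c\,\Gamma(K)}{\tau\sqrt{\log(1+k)}}.
\]
With \eqref{eq:VG}, this bounds both suprema from above.

For the converse, let $m$ be the largest power of two not exceeding $k$. Take $\iota:\R^m\to\R^d$ with $\|x\|_\infty\le\|\iota x\|\le2\|x\|_\infty$, and let $K=\iota K_m$. With $X$ as in Theorem~\ref{thm:pure}, the noise $(a+1)\iota X/\tau$ is $(\tau,0)$-differentially private for $K$. It is $\cC$-private by Lemma~\ref{lem:sandwich}, and so $V_n(K)\le V(K)\le C/\tau$.

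By the Hahn--Banach theorem, applied to each coordinate, $\iota$ has a left inverse $\pi:\R^d\to\R^m$ with $\|\pi y\|_\infty\le\|y\|$. If $K\subseteq TB_2$, then the ellipsoid $\pi TB_2$ of the Gaussian vector $\pi TG$ contains $K_m$. By Theorem~\ref{thm:pure},
\[
 \E\|TG\|\ge\E\|\pi TG\|_\infty\ge c\sqrt{\log(1+m)}.
\]
Since $m>k/2$, we obtain $V_{\mathrm G}(K)\ge c\sqrt{\log(1+k)}/\mu$, which completes the proof.
\end{proof}

Taking $d=k=1$ shows that $\tau/\mu$ is the order of the price on the real line. This gives the product formula of the introduction.

\section{Applications}\label{sec:application}

We first evaluate the cube dimension. A norm has \emph{cotype $p$} with constant $C_p$ if $\sum_i\|y_i\|^p\le C_p^p\,\E\|\sum_i\xi_iy_i\|^p$ for all finite families $(y_i)$. Taking $y_i=\iota e_i$ shows that $k\le(2C_p)^p$. Conversely, a Banach space whose finite-dimensional subspaces have bounded cube dimension has some finite cotype \citep{MP76}.

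For $2\le p<\infty$, the $\ell_p$ and Schatten $p$-norms have cotype $p$ with constant one, by the inequalities of Clarkson and McCarthy. For $1\le p\le2$ they have cotype $2$ with a universal constant \citep{TJ74}. In the other direction, the $\ell_p$ norm on at most $2^p$ coordinates is within a factor of two of the maximum norm, and the Schatten norm restricts to $\ell_p$ on diagonal matrices. Hence
\begin{equation}\label{eq:lp}
 \log(1+k)\asymp\min\{p,\log(1+d)\}\qquad\text{for the $\ell_p$ and Schatten $p$-norms, }1\le p\le\infty,
\end{equation}
where the Schatten norms are taken on square matrices with $d$ entries.

Next we return to the setting of \citet{GDGK19}, now including the low privacy regime.

\begin{corollary}[Noise magnitude under $(0,\delta)$-differential privacy]\label{cor:additive}
Let $0<\delta<1$ and $n\ge8d/\delta$. Under $(0,\delta)$-differential privacy, every $K$ and every norm satisfy
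\[
 \frac c{\sqrt{\log(1+k)}}\cdot\frac{1-\delta}\delta\,\Gamma(K)\le V_n(K)\le V(K)\le2\,\frac{1-\delta}\delta\,\Gamma(K).
\]
The upper bound holds already for the infimum over Gaussian noises mixed with an atom of mass $\max\{0,2\delta-1\}$ at the origin.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:mechanisms}. Let $K\subseteq TB_2$. If $\delta\le\frac12$, then $TG/(2\delta)$ satisfies \eqref{eq:tv}, and $1/(2\delta)\le(1-\delta)/\delta$. If $\delta>\frac12$, let $X=0$ with probability $\alpha=2\delta-1$ and $X=TG$ otherwise. Then $\TV(X,X+v)\le\alpha+(1-\alpha)/2=\delta$ for $v\in K$, and $\E\|X\|=2(1-\delta)\E\|TG\|$. Take the infimum over $T$.
\end{proof}

For the $\ell_p$ and Schatten $p$-norms with $1\le p\le2$, the optimal cost is thus of order $\frac{1-\delta}\delta\Gamma(K)$ for every $K$, with universal constants. For $d=1$ and $K=[-\Delta,\Delta]$, this agrees in order with the values $\Delta/(4\delta)$ and $(1-\delta)\Delta$ that \citet{GDGK19} found among monotone noises, and the atom has the same mass as theirs.

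\begin{corollary}[Noise power]
Under the hypotheses of Theorem~\ref{thm:main}, replace the cost $\E\|X\|$ by $\E\|X\|^2$ in the definitions of $V_{\mathrm G}$, $V$ and $V_n$. Then both suprema are of order $(\tau/\mu)^2\log(1+k)$.
\end{corollary}

\begin{proof}
We have $\E\|X\|^2\ge(\E\|X\|)^2$ for every $X$, and the reverse inequality holds up to a universal constant for centered Gaussian vectors \citep{LT91}. This gives the upper bound. The lower bound uses the same set $K$ as before, since Theorem~\ref{thm:pure} controls the second moment.
\end{proof}

\section{Comparison to the Gaussian Mechanism under Common Privacy Definitions}\label{sec:comparison}

It remains to compute $\tau/\mu$. The $(\e,\delta)$-indistinguishable pairs form a privacy standard. So do the pairs allowed by $\rho$-zero-concentrated differential privacy \citep{BS16} and by $\mu$-Gaussian differential privacy \citep{DRS22}.

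For any standard with $\tau\le0.9$, the inequality $\TV(N(0,1),N(\mu,1))\le\tau$ gives
\begin{equation}\label{eq:mutau}
 \mu\le C\tau.
\end{equation}
For concentrated privacy, $\mu=\sqrt{2\rho}$, and Pinsker's inequality gives $\tau\le\sqrt{\rho/2}$. For Gaussian differential privacy, $\tau\le\mu/2$. So $\tau/\mu\asymp1$ in these two cases when $0<\rho\le1$ and $0<\mu\le1$ respectively. The $(\e,\delta)$ case is a short calculation from the exact privacy curve of the Gaussian mechanism \citep{BW18}.

\begin{lemma}\label{lem:calibration}
For $(\e,\delta)$-differential privacy with $0\le\e\le1$ and $0<\delta\le\frac12$, we have $\tau\le0.9$, $\tau\asymp\e+\delta$ and $\tau/\mu\asymp\sqrt{\log(2+\e/\delta)}$.
\end{lemma}

\begin{proof}
From $Q(S)\ge e^{-\e}(P(S)-\delta)$ we get $\tau\le1-e^{-\e}(1-\delta)\le\min\{\e+\delta,0.9\}$. Bernoulli pairs show that $\tau\ge\max\{\delta,\tanh(\e/2)\}$. If $\e\le\delta$, then $\mu\ge2\delta$ and \eqref{eq:mutau} finish the proof.

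Suppose $\e>\delta$, and let $Z$ be a standard normal variable. The pair $(N(0,1),N(s,1))$ is $(\e,\delta)$-indistinguishable if and only if
\[
 h(s):=\E\big(1-e^{\e-s^2/2-sZ}\big)_+\le\delta.
\]
Take $s=\e/(1+\sqrt{2\log(\e/\delta)})\le1$, and put $t=\e/s-s/2\ge\sqrt{2\log(\e/\delta)}$. Then $h(s)\le s\,\E(Z-t)_+\le se^{-t^2/2}\le\delta$. This gives the required lower bound on $\mu$.

Conversely, let $s>0$ satisfy $h(s)\le\delta$, and put $r=\e/s$. By \eqref{eq:mutau}, $s\le C\e$, so $r\ge c$. Restricting the expectation to $Z\ge r+1$ gives $\delta\ge(1-e^{-s})\Pr[Z\ge r+1]\ge cs\Pr[Z\ge r+1]$. Hence $\e/\delta\le Ce^{Cr^2}$. Together with $r\ge c$, this yields $r^2\ge c\log(2+\e/\delta)$.
\end{proof}

Table~\ref{tab:price} combines Theorem~\ref{thm:main}, Lemma~\ref{lem:calibration} and \eqref{eq:lp}.

\begin{table}[h]
\centering
\caption{Order of the worst-case ratio of the best Gaussian cost to the optimal cost.}\label{tab:price}
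\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
\hline
 & $(0,\delta)$, concentrated, Gaussian & $(\e,\delta)$\\
Norm & ($\delta\le\frac12$, $\rho\le1$, $\mu\le1$) & ($\e\le1$, $0<\delta\le\frac12$)\\
\hline
$\ell_1$, $\ell_2$, nuclear & $1$ & $\sqrt{\log(2+\e/\delta)}$\\
$\ell_p$, Schatten $p$, $p\le\log(1+d)$ & $\sqrt p$ & $\sqrt{p\log(2+\e/\delta)}$\\
$\ell_\infty$, spectral & $\sqrt{\log(1+d)}$ & $\sqrt{\log(1+d)\log(2+\e/\delta)}$\\
cube dimension $k$ & $\sqrt{\log(1+k)}$ & $\sqrt{\log(1+k)\log(2+\e/\delta)}$\\
\hline
\end{tabular}
\end{table}

When $\delta\le\e^2$, the last column shows that the factor $\sqrt{\min\{p,\log 2d\}\log(1/\delta)}$ in the known guarantees for $\ell_p$ cannot be improved in the worst case over queries. The middle column shows that the gain over Gaussian noise, which \citet{GDGK19} found to be a constant on the real line at high privacy, stays bounded over all queries in a family of normed spaces exactly when their cube dimensions are bounded.

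\end{document}
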